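# On the Identifiability of the Least Misaligned Semantics in Multimodal Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Captions omit some attributes of an image and misreport others. Cai et al. (2025) proved that minimizers of an alignment–entropy surrogate locally identify the semantic variables that are *never* omitted or misreported. We remove the requirement that such variables exist. Every variable may be misaligned, with a probability that may depend on the image. We prove that an optimal $n$-dimensional code retains exactly the $n$ least frequently misaligned variables, whenever these are well defined. This holds exactly for a coordinate-counting alignment objective, and in a high-resolution limit for the symmetric contrastive loss with no entropy term. We also determine when local recovery becomes global: it does so if the code has a square-integrable density and no two retained variables are always misaligned together. Neither condition can be dropped, and the exponent two is sharp.

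## 1 Introduction

Multimodal contrastive learning (MMCL), as in CLIP [2], trains an image encoder and a text encoder to agree on paired data. The pairs are imperfect, since a caption describes only part of its image and may describe that part wrongly.

Cai et al. [1] formalize these defects as *selection bias* and *perturbation bias*. Their main theorem states that minimizers of an alignment–entropy surrogate depend only on the selected, unperturbed variables, and are locally invertible in them almost surely. The result has three limits. The selection is fixed and some variables must be correct in every caption; random missingness is left as an open problem. Recovery is only local. The guarantee concerns a surrogate rather than the contrastive loss.

The closest extension, SmartCLIP [6], permits random omissions. It assumes invertible encoders and captions that are never wrong. This leaves the following question.

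<p align="center"><i>When no semantic variable is reliable, which ones does contrastive learning keep,<br>and when does it recover them globally?</i></p>

We show that the answer is governed by a ranking. Each variable has a misalignment rate, and the code is filled with the variables of lowest rate. The dichotomy of [1] is the case in which these lowest rates are zero.

**Contributions.** Related work and the sources of our techniques are discussed in Appx. A.

- We allow selection and perturbation to be random, unlabelled and dependent on the image (§3).
- We prove local identification of the least misaligned block and exact exclusion of all other variables. We also show that the surrogate of [1] cannot give this result (§4.1).
- We give sharp conditions under which this recovery is global (§4.2).
- We prove that the contrastive loss selects the same block, for Lipschitz encoders and learned similarities (§4.3).

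## 2 Preliminaries: Contrastive and Alignment Objectives

Let $f_x$ and $f_t$ be encoders with $n$ outputs. We call $f_x(\mathbf x)$ the *code*. For $K$ independent pairs and a similarity $\kappa$ that absorbs the temperature, put $\kappa_{ab}=\kappa(f_x(\mathbf x_a),f_t(\mathbf t_b))$. The expected symmetric contrastive loss is

$$
\mathcal L_{\rm MMCL}=-\frac12\,\mathbb E\left[\log\frac{e^{\kappa_{11}}}{\sum_{b=1}^K e^{\kappa_{1b}}}+\log\frac{e^{\kappa_{11}}}{\sum_{a=1}^K e^{\kappa_{a1}}}\right].\tag{1}
$$

The surrogate of [1], for smooth encoders into $(0,1)^n$ and differential entropy $H$, is

$$
\mathcal L_{\rm sur}=\mathbb E\|f_x(\mathbf x)-f_t(\mathbf t)\|_2-\tfrac12\big(H(f_x(\mathbf x))+H(f_t(\mathbf t))\big).\tag{2}
$$

We also use the expected number of coordinates in which the two outputs differ:

$$
\mathcal L_0=\mathbb E\|f_x(\mathbf x)-f_t(\mathbf t)\|_0.\tag{3}
$$

A pair of $\mathbb R^n$-valued encoders is *admissible* if $f_x$ is smooth ($C^\infty$), $f_t$ is measurable, and the code has a Lebesgue density. Every pair for which (2) is finite is admissible. A pair is *optimal* if it minimizes (3) among admissible pairs. Encoders are never assumed invertible.

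## 3 Problem Formulation with Random Misalignment

### 3.1 A Latent Variable Model with Sample-Dependent Biases

**Image generation.** The latent vector $\mathbf z=(\mathbf s,\mathbf m_x)$ consists of $n_s$ semantic variables followed by image-specific variables. It lies in an open set $\mathcal Z=\mathcal S\times\mathcal M_x\subseteq\mathbb R^D$, with $\mathcal M_x$ connected. The image is $\mathbf x=g_x(\mathbf z)$ for a diffeomorphism $g_x$. We write $F=f_x\circ g_x$ throughout.

**Text generation.** Each caption has its own selected set $\Theta\subseteq[n_s]$ and perturbed set $A\subseteq\Theta$. The *intact set* is $R=\Theta\setminus A$. Given perturbed values $\tilde{\mathbf s}_A$ and text-specific variables $\mathbf m_t$,

$$
\tilde{\mathbf s}_R=\mathbf s_R,\qquad \mathbf t=g_t(\Theta,\tilde{\mathbf s}_\Theta,\mathbf m_t),
$$

where $g_t$ is measurable. The variable $\xi=(\Theta,A,\tilde{\mathbf s}_A,\mathbf m_t)$ may depend on $\mathbf z$. The learner sees only $(\mathbf x,\mathbf t)$. A completely mismatched pair has $R=\emptyset$.

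**Definition 3.1** (Least misaligned block). The *misalignment rate* of $i\in[D]$ is $\varepsilon_i(\mathbf z)=\Pr(i\notin R\mid\mathbf z)$. Image-specific coordinates have rate $1$. A nonempty set $J\subseteq[n_s]$ is a *least misaligned block* if

$$
\omega(\mathbf z):=\min_{k\in[D]\setminus J}\varepsilon_k(\mathbf z)-\max_{i\in J}\varepsilon_i(\mathbf z)>0\quad\text{a.s.},
$$

where an empty minimum equals $1$.

> **Example 3.1.** Suppose that `shape`, `color` and `size` are mentioned with probabilities $0.9$, $0.6$ and $0.3$, and that each mention is wrong with probability $0.1$. No variable is always intact, so [1] gives no guarantee. The rates are $0.19$, $0.46$ and $0.73$. The least misaligned blocks are {`shape`}, {`shape`, `color`} and the full set.

### 3.2 Assumptions for the Analysis

**Assumption 3.1** (Positive density). The vector $\mathbf z$ has a density $p$ that is positive a.e. on $\mathcal Z$.

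**Assumption 3.2** (Random misalignment).

1. There is a probability measure $\nu$ such that, for a.e. $\mathbf z$, the law of $\xi$ given $\mathbf z$ is absolutely continuous with respect to $\nu$.
2. There are measurable maps $e_i$, unknown to the learner, with $e_i(\mathbf t)=\tilde s_i$ a.s. on $\{i\in\Theta\}$.

Both assumptions are in force from now on. They allow arbitrary dependence among the latents. Perturbations need neither smooth densities nor full support, and $\mathbf m_t$ may be discrete.

We write $\mathcal S_J$ and $p_J$ for the domain and density of $\mathbf s_J$. We say that $J$ has *connected fibres* if every set $\{\mathbf s\in\mathcal S:\mathbf s_J=c\}$ is connected. This holds when $\mathcal S$ is convex.

## 4 Identifiability under Random Misalignment

All proofs are in Appx. B.

### 4.1 Local Identifiability of the Least Misaligned Block

**Theorem 4.1** (Local identifiability). *Let $J$ be a least misaligned block and $n=|J|$. Optimal pairs exist and have $\mathcal L_0=\sum_{i\in J}\mathbb E\,\varepsilon_i(\mathbf z)$. Every optimal pair has the following properties.*

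1. *For each $k\notin J$, $\partial_kF=0$ on all of $\mathcal Z$, and $\det\nabla_JF\ne0$ a.s.*
2. *If $J$ has connected fibres, then $f_x(\mathbf x)=h(\mathbf s_J)$ for a smooth map $h$ that is locally invertible a.s.*
3. *Almost surely, $f_x(\mathbf x)$ and $f_t(\mathbf t)$ agree in exactly $|R\cap J|$ coordinates.*

The rates may be arbitrarily close to one, and the gap $\omega$ may be arbitrarily small. In contrast, arbitrarily small positive rates already defeat the surrogate (2).

**Proposition 4.1** (Failure of the surrogate). *Let $\mathbf s,\mathbf m_x,\mathbf m_t$ be independent and uniform on $(0,1)^2$, with $\mathbf x=(\mathbf s,\mathbf m_x)$ and $\mathbf t=(\tilde{\mathbf s},\mathbf m_t)$. Obtain $\tilde s_i$ by independently redrawing $s_i$ with probability $\varepsilon_i$, where $0<\varepsilon_1<\varepsilon_2<1$. For $n=2$, the objective (2) has no minimizer. Along every minimizing sequence,*

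$$
\Gamma:=\mathbb E\|f_x(\mathbf x)-f_x(\mathbf x')\|_2\to0,
$$

*where $\mathbf x'$ shares $s_1$ with $\mathbf x$ and is otherwise an independent copy.*

Thus the surrogate discards $s_2$ even though the code has room for it. Theorem 4.1 recovers both variables in the same model.

### 4.2 From Local to Global Identifiability

For $i\in J$, let $\mathrm{cl}(i)$ be the set of indices $k$ such that $i\in R$ implies $k\in R$ a.s. Distinct indices $i,k$ are *twins* if $\{i\in R\}=\{k\in R\}$ a.s.

**Theorem 4.2** (Global identifiability). *In the setting of Theorem 4.1, let $\mathcal S$ be convex and let $p$ be locally bounded away from zero. Suppose that each function $\Pr(R=B\mid\mathbf z)$ is either positive a.e. or zero a.e.*

1. *Suppose that $J$ contains no twins. For every optimal pair whose code density is in $L^2$, the map $h$ is a diffeomorphism from an open set of full probability onto its image. If the density is bounded, this set can be taken to be $\mathcal S_J$. After one fixed relabelling of the outputs, $h_i$ depends only on $\mathbf s_{\mathrm{cl}(i)}$.*
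2. *Suppose that $p_J$ is bounded. Some optimal pair has a code density in $L^\alpha$ for all $1\le\alpha<2$, although $h$ is injective on no set of full probability. If $J$ contains twins, there is such a pair with bounded code density.*

> **Remark 4.1.** In the model of [1], any two retained variables are twins, because both are always intact. This accounts for their counterexample to global recovery. Once the retained variables are sometimes misaligned separately, the obstruction disappears.

### 4.3 Identifiability with the Contrastive Loss

We now return to (1), where no density is imposed on the code. For a resolution $\sigma\in(0,1/2]$, define

$$
\kappa_\sigma(a,b)=\sum_{j=1}^n\log\Big(1+\frac1\sigma\operatorname{sech}\frac{a_j-b_j}{\sigma}\Big),\qquad
\mathcal U_\sigma=\log\mathbb E\,e^{-\|f_x(\mathbf x_1)-f_x(\mathbf x_2)\|_2^2/\sigma^2}.
$$

The first is a smooth reference similarity. The second is the uniformity loss of Wang and Isola [10], which we need only for global recovery. Let $\gamma$ be the standard Gaussian law on $\mathbb R^D$.

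**Assumption 4.1** (Regularity).

1. $I_0:=D_{\rm KL}(\operatorname{Law}(\mathbf z,\xi)\,\|\,\gamma\otimes\nu)<\infty$.
2. Some optimal pair $(f_x^*,f_t^*)$ takes values in $[0,1]^n$, has Lipschitz $F^*$, and has a bounded code density.

For example, take nondegenerate Gaussian latents, additive Gaussian perturbations and independent $\mathbf m_t$. Both parts then hold for arbitrary probabilities of $(\Theta,A)$, with $F^*$ the coordinatewise logistic function of $\mathbf s_J$.

Fix $\Lambda\ge\max\{2,\operatorname{Lip}F^*\}$. A *model at resolution $\sigma$* is a measurable triple $(f_x,f_t,\kappa)$ such that both encoders take values in $[0,1]^n$, $F$ is $\Lambda$-Lipschitz, and $\kappa$ is bounded with

$$
|\kappa(a,b)-\kappa(a',b)|\le\Lambda\|a-a'\|_1/\sigma .
$$

**Theorem 4.3** (Identifiability with the contrastive loss). *Let $J$ be a least misaligned block, let $n=|J|$, and let Assumption 4.1 hold. Fix $\beta,\eta\ge0$, and let $\sigma_m\to0$ and $K_m\ge\sigma_m^{-n}$. Let $\mathcal F_m$ be any class of models at resolution $\sigma_m$ that contains a model $(f_x^*,f_t^*,\kappa)$ with $\|\kappa-\kappa_{\sigma_m}\|_\infty\le1$.*

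*Suppose that $(f_x^m,f_t^m,\kappa^m)\in\mathcal F_m$ minimizes $\mathcal L_{\rm MMCL}+\beta\,\mathcal U_{\sigma_m}$ over $\mathcal F_m$ to within $\eta$, at batch size $K_m$. Then every subsequence of $(F^m)$ has a pointwise convergent subsequence, and every such limit $F$ has the following properties.*

1. *Almost everywhere, $\partial_kF=0$ for $k\notin J$ and $\det\nabla_JF\neq0$. If $J$ has connected fibres, then $F=h(\mathbf s_J)$.*
2. *The code $F(\mathbf z)$ has a density, which is in $L^2$ if $\beta>0$.*
3. *If $\kappa^m=\kappa_{\sigma_m}$, the text encoders converge pointwise along the subsequence, and $F$ is smooth, then the limiting pair is optimal.*

With $\beta=0$, this is a statement about the loss (1) alone. With $\beta>0$, parts 2 and 3 give global recovery under the conditions of Theorem 4.2(1). The convergence and smoothness conditions in part 3 hold, along a subsequence, for a fixed smooth architecture with parameters in a compact set.

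> **Remark 4.2** (Cosine similarity). Parts 1 and 2 cover cosine similarity applied after projection heads. Indeed, $\kappa_\sigma$ can be approximated in $C^1([0,1]^{2n})$ by a polynomial, which is an inner product of two finite-dimensional feature maps. Padding each map with its own extra coordinate makes its norm constant. The polynomial is then a cosine divided by a temperature.

### 4.4 Insights for Practice

**Corollary 4.1** (Fixed biases). *Under the hypotheses of [1, Thm. 4.1], the selected and unperturbed variables form a least misaligned block, and every minimizer of (2) is optimal.*

For connected fibres, Theorem 4.1 therefore contains the theorem of [1]. For disconnected fibres it shows that $F$ is constant on each component, and the full-support argument of [1] joins the components.

**Corollary 4.2** (Full semantics). *If $\varepsilon_i(\mathbf z)<1$ a.s. for every $i\in[n_s]$, then Theorem 4.1 applies with $J=[n_s]$.*

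> **Insight 4.1** (Pretraining). The corresponding result in [1] requires every caption to be complete and correct. Here no caption needs to be. It suffices that each attribute has some chance of being reported correctly.

**Corollary 4.3** (Rates and dimension). *Suppose that the rates do not depend on $\mathbf z$, and sort them as $\varepsilon_{(1)}\le\dots\le\varepsilon_{(D)}$. Let $V(d)$ be the optimal value of (3) with $d\le D$ outputs, and let $V(0)=0$. Then $V(d)-V(d-1)=\varepsilon_{(d)}$. If $\lambda\in(\varepsilon_{(1)},1)$ is not one of the rates, then every minimizer of $\mathcal L_0-\lambda d$ over $d$ and admissible pairs satisfies Theorem 4.1 with $J=\{i:\varepsilon_i<\lambda\}$.*

> **Insight 4.2** (Invariant representations). To exclude variables that shift across environments, the stable variables need not be captioned perfectly. They need only be misaligned less often than the unstable ones, with the code dimension chosen to match.

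## 5 Conclusion

When every semantic variable can be omitted or misreported, the ranking of misalignment rates determines what a code of limited dimension retains. The contrastive loss selects the same block at high resolution. Misalignment that affects variables separately has a further benefit, since it can turn local recovery into global recovery. Limitations are discussed in Appx. C.

# Appendices

## A Related Work

**Multimodal identifiability.** Alignment–entropy analyses [1, 3, 4, 5, 15] identify a block that is shared exactly by every pair, or by a known group of views. Gui et al. [9] analyze the contrastive loss with an optimized temperature, assuming that aligned representations maximizing the shared information exist. Nakada et al. [14] treat noisy pairs with linear encoders.

**Randomly shared variables.** SmartCLIP [6] identifies unions and intersections of caption masks, using invertible encoders and exact masked alignment. Locatello et al. [7] obtain coordinatewise recovery of independent factors, and Li et al. [8] identify causal abstractions. Both match the distribution of pairs with an invertible generative model. The idea that intersections of shared sets separate factors comes from this literature and from [5], and we do not claim it. To our knowledge, the new points here are the selection rule for non-invertible encoders, its derivation from (1), and the $L^2$ threshold for global recovery.

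**Techniques.** The use of Sard's theorem and the winding construction follow [1]. Extracting a permutation from a nonzero determinant is standard in sparsity-based identifiability [12]. Deducing a nonvanishing Jacobian from density bounds appears in [11]. Lemma B.3 adapts the greedy bound for submodular functions [16] to pointwise information.

## B Proofs

Write $v=f_t(\mathbf t)$, $r_i=1-\varepsilon_i$, $\bar r=\mathbb E|R\cap J|$ and $\ell=\log(1/\sigma)$. By Assumption 3.1, "a.s." and "Lebesgue-a.e." agree on $\mathcal Z$.

### B.1 Lemmas

**Lemma B.1** (Agreement forces vanishing derivatives). *Let $F$ be smooth. Almost surely, for all $j$ and $k$, if $F_j(\mathbf z)=v_j$ and $k\notin R$, then $\partial_kF_j(\mathbf z)=0$.*

*Proof.* Fix a value of $\xi$ with $k\notin R$, and fix all coordinates of $\mathbf z$ except $z_k$. Then $\mathbf t$, and hence $v_j$, is fixed. The values of $z_k$ with $F_j=v_j$ and $\partial_kF_j\ne0$ are isolated, so there are countably many. By Tonelli's theorem the exceptional set is null for $\mathrm{Leb}\otimes\nu$, which dominates the law of $(\mathbf z,\xi)$. ∎

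**Lemma B.2** (Full rank). *For an admissible pair, $\nabla F$ has rank $n$ a.s.*

*Proof.* By Sard's theorem the critical values of $F$ form a null set. The code has a density, so it avoids this set a.s. ∎

For the next lemma, let $F:\mathbb R^D\to[0,1]^n$ have $\Lambda$-Lipschitz coordinates, and put $Q=\lfloor F/\sigma\rfloor$. For $B\subseteq[D]$, let $\gamma(q\mid\mathbf z_B)$ be the probability that $Q=q$ when the coordinates outside $B$ are redrawn from $\gamma$. Define

$$
u_B(\mathbf z)=-\log\gamma(Q(\mathbf z)\mid\mathbf z_B)\ge0 .
$$

These quantities are finite $\gamma$-a.s., and hence a.s. under the data law.

**Lemma B.3** (Information bound). *Let $J$ be a least misaligned block of size $n$, and let $I_0<\infty$. There is a constant $C$, depending only on $D$, $\Lambda$ and $I_0$, such that*

$$
I(Q;\mathbf t)\le\bar r\ell-\mathbb E\Big[\omega\,\big((n\ell-u_\emptyset)_++u_J\big)\Big]+C .
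$$

*Proof.* Put $\iota_B=u_\emptyset-u_B$, so that $\iota_\emptyset=0$ and $\iota_B\le u_\emptyset$.

**Step 1** (Passing to the reference law). The caption is a function of $Y=(\xi,\mathbf z_R)$. Under $\gamma\otimes\nu$, the law of $Q$ given $Y$ is $\gamma(\cdot\mid\mathbf z_R)$. Let $P(\cdot\mid Y)$ be the true conditional law, and write $\gamma(q)=\gamma(Q=q)$. Then

$$
I(Q;\mathbf t)\le I(Q;Y)\le\mathbb E\log\frac{P(Q\mid Y)}{\gamma(Q)}
=\mathbb E\log\frac{P(Q\mid Y)}{\gamma(Q\mid\mathbf z_R)}+\mathbb E\,\iota_R\le I_0+\mathbb E\,\iota_R .\tag{4}
$$

The second inequality adds the relative entropy between the two marginals of $Q$. The last follows from the chain rule and data processing.

**Step 2** (Three pointwise bounds). We construct $\Delta(\mathbf z)\ge0$ with $\mathbb E\Delta\le C$ such that a.s., for all $B$ and $B'$,

$$
u_\emptyset\le n\ell+\Delta,\qquad
\iota_B\le|B|\ell+\Delta,\qquad
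\iota_B+\iota_{B'}\le\iota_{B\cup B'}+\iota_{B\cap B'}+\Delta.\tag{5}
$$

For the first bound, put $W=\sigma^ne^{u_\emptyset}$. Since $Q$ takes at most $(2/\sigma)^n$ values, $\mathbb E_\gamma W\le2^n$.

For the second, let $N(q)$ be the set of integer vectors within sup-distance $\Lambda\sqrt D+1$ of $q$. Moving $\mathbf z_B$ by at most $\sigma$ in each coordinate changes $Q$ from $q$ to an element of $N(q)$. This cube around $\mathbf z_B$ has Gaussian measure at least $c\,\sigma^{|B|}e^{-\|\mathbf z\|^2}$, where $c=c(D)>0$. Therefore

$$
\gamma(Q\in N(q))\ge c\,\sigma^{|B|}e^{-\|\mathbf z\|^2}\gamma(q\mid\mathbf z_B).
$$

Put $W_B=\gamma(Q\in N(q))/(c\,\gamma(q))$, evaluated at $q=Q(\mathbf z)$. Then $\iota_B\le|B|\ell+\|\mathbf z\|^2+\log W_B$ and $\mathbb E_\gamma W_B\le|N(0)|/c$.

For the third, put $W_{B,B'}=\exp(\iota_B+\iota_{B'}-\iota_{B\cup B'}-\iota_{B\cap B'})$. Conditioning on $\mathbf z_{B\cup B'}$ gives

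$$
\mathbb E_\gamma W_{B,B'}\le\mathbb E_\gamma\sum_q\frac{\gamma(q\mid\mathbf z_B)\,\gamma(q\mid\mathbf z_{B'})}{\gamma(q\mid\mathbf z_{B\cap B'})}=1,
$$

where the sum runs over positive denominators. The equality holds because, given $\mathbf z_{B\cap B'}$, the two factors in the numerator are independent and each has the denominator as its mean.

Let $\Delta$ be $\|\mathbf z\|^2$ plus the sum of $\log(1+W')$ over the finitely many variables $W'$ just defined. Then (5) holds. The Donsker–Varadhan inequality gives $\mathbb E\phi(\mathbf z)\le I_0+\log\mathbb E_\gamma e^{\phi}$ for every $\phi\ge0$. Applying it to $\|\mathbf z\|^2/4$ and to each $\log(1+W')$ yields $\mathbb E\Delta\le C$.

**Step 3** (Ordering by reliability). Fix $\mathbf z$ and relabel the coordinates so that $r_1\ge\dots\ge r_D$. Set $r_{D+1}=0$. Then $J=[n]$ and $\omega=r_n-r_{n+1}$.

For each $i\in B$, apply the last bound in (5) to $B\cap[i]$ and $[i-1]$. Summing over $i\in B$ gives

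$$
\iota_B\le\sum_{i\in B}(\iota_{[i]}-\iota_{[i-1]})+D\Delta .
$$

Average over $B=R$ given $\mathbf z$, and sum by parts:

$$
\mathbb E[\iota_R\mid\mathbf z]\le\sum_{i=1}^D(r_i-r_{i+1})\,\iota_{[i]}+D\Delta .
$$

Now use $\iota_{[i]}\le i\ell+\Delta$ for $i<n$, the identity $\iota_{[n]}=u_\emptyset-u_J$, and $\iota_{[i]}\le u_\emptyset$ for $i>n$. We obtain

$$
\mathbb E[\iota_R\mid\mathbf z]\le\ell\sum_{i\in J}r_i-r_n(n\ell-u_\emptyset)-\omega u_J+(D+1)\Delta .
$$

By (5) and $\omega\le r_n\le1$, we have $-r_n(n\ell-u_\emptyset)\le-\omega(n\ell-u_\emptyset)_++\Delta$. Taking expectations and using (4) proves the lemma. ∎

### B.2 Proof of Theorem 4.1

**Step 1** (Upper bound). The pair $F=\mathbf s_J$, $f_t=(e_i)_{i\in J}$ is admissible. Its outputs agree in coordinate $i$ whenever $i\in R$. Hence its loss is at most $\sum_{i\in J}\mathbb E\varepsilon_i$.

**Step 2** (Lower bound). Take any admissible pair. For each injection $\pi:[n]\to[D]$, define the open set

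$$
\mathcal Z_\pi=\{\mathbf z:\partial_{\pi(j)}F_j(\mathbf z)\ne0\text{ for all }j\}.
$$

A nonzero $n\times n$ minor has a nonzero term in its Leibniz expansion. By Lemma B.2, these sets therefore cover almost all of $\mathcal Z$. By Lemma B.1, a.s. on $\{\mathbf z\in\mathcal Z_\pi\}$,

$$
\mathbf 1\{F_j\neq v_j\}\ge\mathbf 1\{\pi(j)\notin R\}\quad\text{for all }j.\tag{6}
$$

Thus, a.e. on $\mathcal Z_\pi$,

$$
\mathbb E\big[\|F-v\|_0\mid\mathbf z\big]\ge\sum_j\varepsilon_{\pi(j)}(\mathbf z)\ge\sum_{i\in J}\varepsilon_i(\mathbf z),\tag{7}
$$

and the second inequality is strict unless $\pi([n])=J$. Together with Step 1, this gives the optimal value and shows that it is attained.

**Step 3** (Exclusion and local recovery). For an optimal pair, equality holds a.e. in (7). Hence, if $\pi([n])\neq J$, the open set $\mathcal Z_\pi$ is null and so is empty.

At a point of rank $n$, any nonzero column $\partial_kF$ extends to a basis of columns. The point then lies in some $\mathcal Z_\pi$ with $k\in\pi([n])$, which forces $k\in J$. So for $k\notin J$ we have $\partial_kF=0$ a.e., and everywhere by continuity. Lemma B.2 now gives $\det\nabla_JF\ne0$ a.s.

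With connected fibres, $F$ is constant on each fibre, so $F=h(\mathbf s_J)$. Locally, $h$ is obtained from $F$ by fixing the other coordinates, so it is smooth. The inverse function theorem gives part 2.

**Step 4** (Agreement). Equality in (7) forces a.s. equality in (6) for each $j$. Since $\pi([n])=J$, part 3 follows. ∎

### B.3 Proof of Proposition 4.1

**Step 1** (Lower bound). For a law $\mu$ on $(0,1)^2$, let $M(\mu)$ be the mean distance between two independent draws. Put $\Psi(\mu)=\varepsilon_1M(\mu)-H(\mu)$ and $\Psi^*=\inf\Psi\in[0,\infty)$.

By Schoenberg's theorem [17], there is a map $\Phi$ into a Hilbert space with $\|\Phi(y)-\Phi(y')\|^2=\|y-y'\|_2$. Let $a=\Phi(f_x(\mathbf x))$ and $b=\Phi(f_t(\mathbf t))$, and let $\mu_x,\mu_t$ be the laws of the two encoder outputs. Then

$$
\operatorname{Var}a=\tfrac12M(\mu_x),\qquad\operatorname{Var}b=\tfrac12M(\mu_t),\qquad\mathbb E\operatorname{Var}(a\mid s_1)=\tfrac12\Gamma .
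$$

Let $a_B,b_B$, for $\emptyset\ne B\subseteq\{1,2\}$, be the orthogonal ANOVA components of $\mathbb E[a\mid\mathbf s]$ and $\mathbb E[b\mid\tilde{\mathbf s}]$, viewed as functions on $(0,1)^2$. Redrawing multiplies the $B$-component by $\prod_{i\in B}r_i$. This factor is $r_1$ for $B=\{1\}$ and at most $r_2$ otherwise. Since $\operatorname{Var}a-\|a_{\{1\}}\|^2=\Gamma/2$,

$$
2\operatorname{Cov}(a,b)\le\sum_B\Big(\prod_{i\in B}r_i\Big)\big(\|a_B\|^2+\|b_B\|^2\big)\le r_1(\operatorname{Var}a+\operatorname{Var}b)-\tfrac12(r_1-r_2)\Gamma .
$$

Using $\mathbb E\|a-b\|^2\ge\operatorname{Var}a+\operatorname{Var}b-2\operatorname{Cov}(a,b)$, we get

$$
\mathcal L_{\rm sur}\ge\tfrac12\big(\Psi(\mu_x)+\Psi(\mu_t)\big)+\tfrac12(\varepsilon_2-\varepsilon_1)\Gamma\ge\Psi^*+\tfrac12(\varepsilon_2-\varepsilon_1)\Gamma.\tag{8}
$$

**Step 2** (The infimum is $\Psi^*$). Fix $\mu$ with finite entropy. Let $\mu_N$ be obtained by averaging its density over the cells of the grid of mesh $1/N$. Then $H(\mu_N)\ge H(\mu)$ and $M(\mu_N)\to M(\mu)$.

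Choose a step function $c$, with values among the lower-left cell corners, such that $c(s_1)+\mathbf m_x/N$ has law $\mu_N$. Smooth its jumps to obtain $c_\delta:(0,1)\to[0,1-1/N]^2$, equal to $c$ outside a set of length $\delta$. Set

$$
f_x=c_\delta(s_1)+\mathbf m_x/N,\qquad f_t=c_\delta(\tilde s_1)+\mathbf m_t/N .
$$

Their common law $\mu_{N,\delta}$ has density at most $N^2$ and tends to $\mu_N$ in total variation as $\delta\to0$. Hence the entropies converge. The alignment term is at most $\sqrt2/N+\varepsilon_1M(\mu_{N,\delta})$. Letting $\delta\to0$ and then $N\to\infty$ gives $\inf\mathcal L_{\rm sur}\le\Psi(\mu)$. So the infimum is $\Psi^*$.

**Step 3** (Conclusion). By (8), $\Gamma\to0$ along minimizing sequences. A minimizer would have $\Gamma=0$, so its code would be a smooth function of $s_1$ alone. Such a code has entropy $-\infty$ in $\mathbb R^2$, a contradiction. ∎

### B.4 Proof of Theorem 4.2

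Steps 1–3 prove part 1. Let $p_F\in L^2$ be the code density, and let $U=\{c\in\mathcal S_J:\det\nabla h(c)\ne0\}$. This set is open and has full measure in the convex set $\mathcal S_J$.

**Step 1** (The regular set is connected). Changing variables on balls where $h$ is a diffeomorphism gives

$$
p_F(h(c))\ge p_J(c)/|\det\nabla h(c)|\quad\text{for a.e. }c.\tag{9}
$$

Hence $\int p_J^2/|\det\nabla h|\le\mathbb E\,p_F(h(\mathbf s_J))=\int p_F^2<\infty$. The marginal $p_J$ is locally bounded away from zero, so $1/|\det\nabla h|$ is locally integrable.

Take $a,b\in U$, and choose $\rho>0$ so that the closed balls of radius $\rho$ around them lie in $U$. The segments from $a+y$ to $b+y$, for $\|y\|\le\rho$, fill a compact subset of $\mathcal S_J$. By Fubini's theorem, $1/|\det\nabla h|$ is integrable along one of them. A Lipschitz function with a zero on a segment has a nonintegrable reciprocal there. So this segment lies in $U$, and $U$ is connected.

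**Step 2** (A single matching). For each bijection $\pi:[n]\to J$, let $U_\pi$ be the open set on which $\partial_{\pi(j)}h_j\ne0$ for all $j$. These sets cover $U$.

Equality in (6) and Lemma B.1 give the following, a.s. on $\{\mathbf s_J\in U_\pi\}$: if $\pi(j)\in R$ and $k\notin R$, then $\partial_kh_j=0$. If $k\notin\mathrm{cl}(\pi(j))$, some value of $R$ with positive probability contains $\pi(j)$ and not $k$. By hypothesis, this value has positive probability given a.e. $\mathbf z$. By continuity,

$$
\partial_kh_j=0\ \text{ on }U_\pi\quad\text{for all }k\in J\setminus\mathrm{cl}(\pi(j)).\tag{10}
$$

If $U_\pi$ meets $U_{\pi'}$, then (10) gives $\pi'(j)\in\mathrm{cl}(\pi(j))$ and $\pi(j)\in\mathrm{cl}(\pi'(j))$ for every $j$. There are no twins, so $\pi=\pi'$. Thus the sets $U_\pi$ are disjoint, and the connected set $U$ lies in one of them.

Relabel the outputs by this $\pi$. Since $U$ is dense, $\partial_kh_i=0$ on all of $\mathcal S_J$ for $k\notin\mathrm{cl}(i)$. By convexity, $h_i$ depends only on $\mathbf s_{\mathrm{cl}(i)}$. Also, $\partial_ih_i$ has a constant strict sign on $U$, and therefore does not change sign on $\mathcal S_J$.

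**Step 3** (Injectivity). Write $k\preceq i$ if $k\in\mathrm{cl}(i)$. In the absence of twins, this is a partial order on $J$. Let $a\ne b$ be points of $U$, and choose $i$ minimal among the indices with $a_i\neq b_i$. Then

$$
h_i(b)-h_i(a)=(b_i-a_i)\int_0^1\partial_ih_i\big(a+\theta(b-a)\big)\,d\theta\ne0,
$$

because the integrand is continuous, does not change sign, and is nonzero at $\theta=0$. So $h$ is injective on $U$ and is a diffeomorphism onto $h(U)$. If $p_F$ is bounded, then (9) bounds $|\det\nabla h|$ locally away from zero, and $U=\mathcal S_J$.

**Step 4** (The exponent is sharp). Suppose that two distinct regular points of a map $h$ have the same image. Then disjoint neighbourhoods of them map diffeomorphically onto a common open set, so $h$ is injective on no set of full measure. In both examples below, we take $F=h(\mathbf s_J)$ and $f_t=h\circ(e_i)_{i\in J}$.

Fix $i\in J$. By Fubini's theorem, a.e. real $c$ satisfies $\mathbb E|s_i-c|^{-\theta}<\infty$ for all $\theta\in[0,1)$. Choose such a $c$ in the range of $s_i$. Let $h$ replace $s_i$ by $(s_i-c)^2$ and keep the other coordinates. The pair is optimal, as in Step 1 of §B.2, and $h$ identifies regular points reflected about $c$. Since $p_F(y)\le\|p_J\|_\infty\,y_i^{-1/2}$,

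$$
\int p_F^\alpha\le\|p_J\|_\infty^{\alpha-1}\,\mathbb E|s_i-c|^{-(\alpha-1)}<\infty\qquad(1\le\alpha<2).
$$

**Step 5** (Twins obstruct global recovery). Let $i,k\in J$ be twins. Put

$$
y=s_ie^{-s_k},\qquad\varrho=(1+y^2)e^{s_k},\qquad\varphi=\arctan y .
$$

The map $(s_i,s_k)\mapsto(\varrho,\varphi)$ is an area-preserving diffeomorphism from $\mathbb R^2$ onto $(0,\infty)\times(-\pi/2,\pi/2)$. For a positive integer $N$, let $h$ replace $(s_i,s_k)$ by $\sqrt{2\varrho}\,(\cos2N\varphi,\sin2N\varphi)$ and keep the other coordinates.

Then $|\det\nabla h|=2N$ and each point has at most $N$ preimages, so $p_F\le\|p_J\|_\infty/2$. Both new coordinates agree across modalities whenever $i\in R$, which is equivalent to $k\in R$. So the pair is optimal. For large $N$, the open set $\mathcal S_J$ contains two points that differ only by $\pi/N$ in $\varphi$, and these have the same image. ∎

### B.5 Proof of Theorem 4.3

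Constants $C$ do not depend on $m$, and we drop $m$ where possible. Extend each coordinate of $F^m$ to a $\Lambda$-Lipschitz function $\mathbb R^D\to[0,1]$, by McShane extension and clipping. The Arzelà–Ascoli theorem gives convergent subsequences. Given a limit on $\mathcal Z$, pass to a further subsequence so that $F^m\to F$ pointwise on $\mathbb R^D$. Define

$$
G=\log K-\mathcal L_{\rm MMCL}=\mathbb E\kappa_{11}-\frac12\mathbb E\log\frac{\sum_be^{\kappa_{1b}}}{K}-\frac12\mathbb E\log\frac{\sum_ae^{\kappa_{a1}}}{K}.
$$

Changing all logits by at most $c$ changes $G$ by at most $2c$.

**Step 1** (The reference model). Consider $(f_x^*,f_t^*,\kappa_\sigma)$, and let $M$ bound its code density. Theorem 4.1(3) gives $\mathbb E\kappa_{11}\ge\bar r\ell$. Since $\int\operatorname{sech}=\pi$, independence gives $\mathbb Ee^{\kappa_{ab}}\le M(1+\pi)^n$ for $a\ne b$. Also $e^{\kappa_{11}}/K\le2^n$, because $K\ge\sigma^{-n}$. Jensen's inequality and the density bound now yield

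$$
G\ge\bar r\ell-C,\qquad\mathcal U_\sigma\le\log(M\pi^{n/2}\sigma^n).
$$

Bounds of the same form hold for the reference model in $\mathcal F_m$. The near-minimizers therefore satisfy

$$
(\bar r\ell-G)+\beta(\mathcal U_\sigma+n\ell)\le C.\tag{11}
$$

**Step 2** (Bounds for every model). We use the InfoNCE inequality [13]: for i.i.d. pairs $(X_a,Y_a)$, any bounded measurable $\psi$, and any $K$,

$$
\mathbb E\Big[\psi(X_1,Y_1)-\log\frac1K\sum_be^{\psi(X_1,Y_b)}\Big]\le I(X_1;Y_1).
$$

Replacing the code by $\sigma Q$ changes each logit by at most $n\Lambda$. Applying the inequality in both directions gives $G\le I(Q;\mathbf t)+2n\Lambda$.

Two independent codes fall in the same cell with probability at least $(\sigma/2)^n$. Their squared distance is then at most $n\sigma^2$, so $\mathcal U_\sigma+n\ell\ge-C$. Combining these facts with Lemma B.3 and (11), we find that the near-minimizers satisfy

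$$
G\ge\bar r\ell-C,\qquad\mathbb E\Big[\omega\big((n\ell-u_\emptyset)_++u_J\big)\Big]\le C,\qquad\beta(\mathcal U_\sigma+n\ell)\le C.\tag{12}
$$

**Step 3** (The limit has a density). By (12) and Markov's inequality, for all $T>0$ and all $m$,

$$
\Pr(u_\emptyset<n\ell-T)\le\Pr(\omega<T^{-1/2})+CT^{-1/2}=:\delta(T),
$$

and $\delta(T)\to0$ as $T\to\infty$.

Let $N\subset\mathbb R^n$ be compact and null, and let $O\supset N$ be open. Let $E_m$ be the set of $\mathbf z$ for which $u_\emptyset\ge n\ell-T$ and the cell $\sigma(Q(\mathbf z)+[0,1)^n)$ lies in $O$. At most $|O|\sigma^{-n}$ cells lie in $O$, and each cell that contributes to $E_m$ has $\gamma(q)\le e^T\sigma^n$. Hence $\gamma(E_m)\le e^T|O|$.

If $F(\mathbf z)\in N$, then the cell of $F^m(\mathbf z)$ lies in $O$ for all large $m$. Fatou's lemma gives

$$
\Pr(F(\mathbf z)\in N)\le\sup_m\Pr(\mathbf z\in E_m)+\delta(T).
$$

The law of $\mathbf z$ is absolutely continuous with respect to $\gamma$, so the supremum tends to zero as $|O|\to0$. Letting $T\to\infty$ shows that $N$ has probability zero. By inner regularity, $F(\mathbf z)$ has a density.

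**Step 4** (Exclusion). Two points with different values of $F$ have different values of $Q^m$ for all large $m$. By the reverse Fatou lemma,

$$
\limsup_m e^{-u_J^m(\mathbf z)}\le\gamma\big(F=F(\mathbf z)\mid\mathbf z_J\big).
$$

Where the right side vanishes, $u_J^m\to\infty$. By (12), Fatou's lemma and $\omega>0$, this event has probability zero.

So for a.e. $\mathbf z\in\mathcal Z$, the value $F(\mathbf z)$ is an atom of the $\gamma$-conditional law of $F$ given $\mathbf z_J$. A law has countably many atoms. Hence almost every fibre is covered, up to a null set, by countably many level sets of $F(\mathbf z_J,\cdot)$. A Lipschitz map has zero derivative a.e. on each level set [18]. Thus $\partial_kF=0$ a.e. on $\mathcal Z$ for $k\notin J$.

On every box in $\mathcal Z$, the map $F$ is therefore a Lipschitz function of $\mathbf s_J$ alone. In particular, it is constant on connected fibres. By the area formula [18], a Lipschitz map between $n$-dimensional domains sends the set where its Jacobian vanishes to a null set. Step 3 then gives $\det\nabla_JF\ne0$ a.e. This proves part 1.

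**Step 5** (Square integrability). Let $\beta>0$. Let $p_m$ be the density of $F^m(\mathbf z)+\frac{\sigma_m}{2}\zeta$, where $\zeta$ is an independent standard Gaussian vector. By Gaussian convolution and (12),

$$
\int p_m^2=(\pi\sigma_m^2)^{-n/2}e^{\mathcal U_{\sigma_m}}\le C .
$$

These variables converge a.s. to $F(\mathbf z)$. So $|\mathbb E\phi(F(\mathbf z))|\le C\|\phi\|_{L^2}$ for every continuous, compactly supported $\phi$. By duality, the density of $F(\mathbf z)$ is in $L^2$. This proves part 2.

**Step 6** (Optimality). Under the conditions of part 3, all logits are nonnegative, so $\mathbb E\kappa_{11}\ge G\ge\bar r\ell-C$.

Each summand of $\kappa_{11}/\ell$ lies in $[0,2]$ and has limit superior at most $1$. It tends to zero if the corresponding coordinates of the limiting outputs differ. By the reverse Fatou lemma, the limiting outputs agree in at least $\bar r$ coordinates on average. Thus $\mathcal L_0\le n-\bar r=\sum_{i\in J}\mathbb E\varepsilon_i$. The limiting pair is admissible by Step 3, so it is optimal. ∎

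### B.6 Proofs of Corollaries 4.1–4.3

*Corollary 4.1.* In [1], the perturbed values and $\mathbf m_t$ have densities and the text generator is invertible, so Assumption 3.2 holds. The selected, unperturbed variables have rate zero, and all others have positive rate. By [1, Lem. C.1], the minimum of (2) is zero under their hypotheses. Every minimizer is therefore aligned a.s. and has a uniform code. It is admissible and has $\mathcal L_0=0$. ∎

*Corollary 4.2.* Every coordinate outside $[n_s]$ has rate $1$, so $\omega>0$ a.s. ∎

*Corollary 4.3.* The first inequality in (7) needs no gap and gives $V(d)\ge\sum_{i\le d}\varepsilon_{(i)}$. Encoding the $d$ coordinates of lowest rate attains this bound, with $e_i=0$ for image-specific coordinates. Thus $V(d)-\lambda d$ is minimized only at $d=|\{i:\varepsilon_i<\lambda\}|$. This index set is a least misaligned block, so Theorem 4.1 applies. ∎

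## C Discussion of Limitations

Our results concern population objectives and do not address sample complexity or optimization. As in [1], the latents are continuous and intact values are copied exactly. The rates may vary with the image, but the set of the $n$ lowest must stay the same, with no tie at its boundary. Theorem 4.3 is asymptotic, needs batches of size $\sigma^{-n}$, and requires a class rich enough to contain the reference model. It makes no claim about cosine similarity applied directly to an $n$-dimensional code.
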